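\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fundamental Limits of Cost Function and Step Size Design in Adaptive Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many cost functions and step size rules have been proposed to make the least mean square (LMS) algorithm converge faster at a given steady-state error. We determine, to leading order, the best that any of them can do. Consider $p\ge2$ taps, white Gaussian regressors, smooth noise with Fisher information $\FI$, and a small steady-state error $\zeta$. After an abrupt system change of squared size at most $R$, the best cost function recovers in $\frac{p}{4\FI\zeta}\ln\frac{\min\{R,1\}}{\zeta}$ samples. This limit is attained by adding a weak negative log-likelihood term to the logarithmic cost of Sayin, Vanli and Kozat. If the gain may be an arbitrary function of all past errors and regressor norms, the same formula holds with $1$ replaced by $\sqrt{\zeta/p}$. Hence, in Gaussian noise with fixed $p$ and $R$, no cost function is asymptotically faster than LMS, and the best error-driven step size is exactly twice as fast. We also prove that the logarithmic factor persists for every matrix gain built from errors and regressor outer products. This covers variable forgetting recursive least squares, AdaGrad and RMSProp. The lower bounds require no smoothness, convexity or smallness of the update.
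\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} filters for system identification and echo cancellation are judged by the error they leave in the steady state and by the time they need to return to it after the system changes. The LMS algorithm ties both quantities to one step size. A large part of the literature tries to loosen this tie.

One approach changes the cost function, as in the least mean fourth \cite{walach} and mixed-norm \cite{chambers} algorithms. Sayin, Vanli and Kozat \cite{sayin} proposed the relative logarithmic cost $F-\alpha^{-1}\ln(1+\alpha F)$, where $F$ is a conventional cost. Their least mean logarithmic square (LMLS) and least logarithmic absolute difference (LLAD) algorithms let the size of the current error select the order of the cost. The aim is to obtain from one fixed update the benefit that otherwise requires several filters in parallel \cite{arenas}. A second approach controls the step size by the power or the autocorrelation of past errors \cite{kwong,aboulnasr,benesty}. Such designs are usually compared, as in \cite{sayin}, by their speed at equal steady-state error. This raises the question of how fast any design of either kind can be.

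The closest earlier results concern the optimum error nonlinearity. Polyak and Tsypkin \cite{polyak} and Douglas and Meng \cite{douglas} identified the score function of the noise as the best nonlinearity near convergence. Al-Naffouri, Sayed and Kailath \cite{ask,as} optimized the nonlinearity through an energy relation, under simplifying assumptions on the a priori error. The factor $\FI$ in our formulas is the one found in this line of work, and the logarithm in the convergence time of LMS itself is classical \cite{bershad}. However, these analyses do not give a lower bound on the recovery time over all costs. A cost may behave differently at different error levels, may be retuned for each target, and may take rare large steps. Nor do they bound rules with memory.

More recent work gives minimax lower bounds under change points \cite{gafni} and compares particular optimizers under drift \cite{sahu}. Minimax bounds hold for all estimators, so they cannot show what is lost by looking only at the error. Momentum \cite{jin} and step sizes driven by gradient correlation \cite{kesten,mathews} use more information and lie outside the classes studied here. To our knowledge, the limits below are new.

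The contributions are the following. 1) We find the optimal recovery time over all cost functions, normalized or not. 2) We find it over all error-driven gains, with unlimited memory. Both results have sharp leading constants and are uniform in the filter length. 3) We construct filters that attain both limits, starting from the LMLS update. 4) We show that no filter whose gain is blind to the signs of the regressors can remove the logarithmic factor.

Section II states the problem and the theorems. Section III gives the optimal algorithms, and Section IV proves the lower bounds. Section V compares the limits with conventional algorithms, and Section VI concludes. Three lemmas are proved in the appendices.

\medskip\noindent
{\bf Notation:} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. For the target error $\zeta$ we put
\[
L=\ln(1/\zeta),\qquad K=\exp(L^{2/3}).
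\]
As $\zeta\to0$, $K$ exceeds every power of $L$, while $K=\zeta^{-o(1)}$. A quantity that is $O(\zeta^k)$ for every $k$ is called \emph{negligible} and is written $\zeta^\infty$.

\section{Recovery Time of an Adaptive Filter}
We observe $d_t=\vw_o^T\vx_t+n_t$ with $\vw_o\in\mathbb R^p$ unknown. For the estimate $\vw_t$, define
\[
\vv_t=\vw_o-\vw_t,\qquad r_t=\|\vv_t\|^2,\qquad e_t=d_t-\vw_t^T\vx_t=\vx_t^T\vv_t+n_t .
\]

\noindent{\it Assumption 1:} The regressors are i.i.d.\ $N(\mathbf 0,\mathbf I)$. The noise is i.i.d.\ and independent of them.

\noindent{\it Assumption 2:} The noise has a positive differentiable density $f$ whose score $\psi=-f'/f$ is $\Lambda$-Lipschitz. We write $\FI=E[\psi^2(n_t)]$.

\noindent{\it Assumption 3} (for the upper bounds only): The density $f$ is even, is nonincreasing on $[0,\infty)$, and has all moments.

Both noise models of \cite{sayin}, Gaussian and Bernoulli--Gaussian impulsive, satisfy these assumptions. Under Assumption 1, $E[r_t]$ is both the mean square deviation and the excess mean square error.

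We consider three nested classes of filters. All functions in their definitions are arbitrary measurable functions, and may be designed with knowledge of $f$, $p$ and the specification below.
\begin{itemize}
\item \emph{Memoryless filters} $\mathsf M$: $\vw_{t+1}=\vw_t+g(e_t,\|\vx_t\|)\vx_t$. This class contains the stochastic gradient update of every cost of $e_t$ or of $e_t/\|\vx_t\|$, and thus all the algorithms of \cite{walach,sayin}.
\item \emph{Error-driven filters} $\mathsf E$: $\vw_{t+1}=\vw_t+\gamma_t\vx_t$, where the scalar $\gamma_t$ depends on $t$, a random seed, and $(e_s,\|\vx_s\|)_{s\le t}$. This class contains the rules of \cite{kwong,aboulnasr,benesty}.
\item \emph{Sign-blind filters} $\mathsf S$: $\vw_{t+1}=\vw_t+\boldsymbol\Gamma_t\vx_t$, where the matrix $\boldsymbol\Gamma_t$ depends on $t$, a random seed, and $(e_s,\vx_s\vx_s^T)_{s\le t}$. This class contains sign-regressor updates, recursive least squares with an error-driven forgetting factor, and AdaGrad and RMSProp without momentum.
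\end{itemize}

A filter \emph{meets the specification} $(\zeta,R,T)$ if the following hold for every initial error with $r_0\le R$.
\begin{itemize}
\item[(a)] If the system never changes, then $\limsup_{t\to\infty}E[r_t]\le\zeta$.
\item[(b)] If $\vw_o$ is replaced by $\vw_o+\vth$ just before a time $\tau$ unknown to the filter, then
\[
\limsup_{\tau\to\infty}\ \sup_{\|\vth\|^2\le R}\ \sup_{t\ge\tau+T}E[r_t]\le2\zeta .
\]
\end{itemize}
We denote by $T_{\mathsf M}\ge T_{\mathsf E}\ge T_{\mathsf S}$ the least $T$ achievable in each class.

\begin{theorem}\label{th:main}
Let Assumptions 1--3 hold and fix $A\ge1$. As $\zeta\to0$, uniformly over $2\le p\le\zeta^{-A}$ and $\zeta\le R\le\zeta^{-A}$,
\begin{align}
T_{\mathsf M}&=\frac{p}{4\FI\zeta}\left[\ln\frac{\min\{R,1\}}{\zeta}+o(L)\right],\label{eq:TM}\\
T_{\mathsf E}&=\frac{p}{4\FI\zeta}\left[\ln_+\frac{\min\{R,\sqrt{\zeta/p}\}}{\zeta}+o(L)\right].\label{eq:TE}
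\end{align}
The lower bounds hold without Assumption 3.
\end{theorem}

\begin{theorem}\label{th:blind}
Let Assumptions 1 and 2 hold and fix $p\ge1$. There is $c=c(p,f)>0$ such that $T_{\mathsf S}\ge cL/\zeta$ for all small $\zeta$ and all $R\ge\sqrt\zeta$.
\end{theorem}

\noindent{\bf Remark 2.1:} The logarithm is not a statistical necessity. For centered noise of variance $\sigma_n^2$, least squares on the last $N$ samples has $E[r_t]=p\sigma_n^2/(N-p-1)$. It meets the specification with $T\le p\sigma_n^2/\zeta+p+2$ for every $R$.

\smallskip\noindent{\bf Remark 2.2:} Theorem \ref{th:main} can be read as follows. A filter can quickly remove an error that it recognizes. One error sample recognizes $r_t$ of order one. The power of $p/\zeta$ error samples recognizes $r_t$ of order $\sqrt{\zeta/p}$. Below that level the filter must behave as it does in the steady state, where (a) limits its rate to $4\FI\zeta/p$.

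\smallskip\noindent{\bf Remark 2.3:} The class $\mathsf S$ is invariant under linear changes of coordinates. Hence Theorem \ref{th:blind} holds for i.i.d.\ Gaussian regressors with any nonsingular covariance $\mathbf R$, with $\vv^T\mathbf R\vv$ in place of $\|\vv\|^2$.

\smallskip
In the proofs, $\eps\in(0,1/10)$ is small and fixed, and is sent to zero after $\zeta$. The constants $C,c>0$ may depend on $f$, $A$ and $\eps$. The $o(\cdot)$ terms are uniform in $p$, $R$ and the filter. All horizons are polynomial in $1/\zeta$, so sums of negligible terms remain negligible.

\section{Optimal Algorithms}
\subsection{The Optimal Cost Function}
Let $\alpha=\eps\zeta$ and $k=2(1-\sqrt\eps)$, and let $c_0>0$ be a small constant that depends only on $f$. We use the cost
\[
J(e)=\frac{c_0}{2}\left[e^2-\frac1\alpha\ln(1+\alpha e^2)\right]-k\zeta\ln f(e).
\]
The bracket is the LMLS cost of \cite{sayin}. With step size $1/p$ the update is
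\begin{equation}\label{eq:opt}
\vw_{t+1}=\vw_t+g_\zeta(e_t)\vx_t,\qquad
g_\zeta(e)=\frac1p\left[c_0\frac{\alpha e^3}{1+\alpha e^2}+k\zeta\psi(e)\right].
\end{equation}
The first term removes large errors, and the second sets the steady state. Put
\[
\lambda=2k(1-2\eps)\FI\zeta/p,\qquad \zeta_1=(1-\sqrt\eps/3)\zeta .
\]

\begin{lemma}\label{lem:drift}
There is a function $V$, independent of $\zeta$ and $p$, with $r\le V(r)\le Cr$, such that for small $\zeta$ the update \eqref{eq:opt} satisfies
\begin{align}
E[V(r_{t+1})\mid\vv_t]&\le(1-\lambda)V(r_t)+\lambda\zeta_1,\label{eq:V}\\
E[r_{t+1}\mid\vv_t]&\le r_t-\frac cp\,\frac{\alpha r_t^2}{1+\alpha r_t}+\frac{C\zeta^2}{p}.\label{eq:big}
\end{align}
\end{lemma}

The proof is in Appendix A. Requirement (a) follows from \eqref{eq:V}, and just after a late change $E[r_\tau]\le4R$.

Suppose $R>1$. By \eqref{eq:big} and Jensen's inequality, $y_t=E[r_t]$ obeys $y_{t+1}\le y_t-(c/p)\min\{\alpha y_t^2,y_t\}$ while $y_t\ge1$. So $y_t$ falls below $1$ within $Cp(L+1/\alpha)\le C/\lambda$ steps. We apply \eqref{eq:V} from that time, or from $\tau$ if $R\le1$. This shows that (b) holds with
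\[
T=\lambda^{-1}\left[\ln(\min\{R,1\}/\zeta)+C\right].
\]
Letting $\eps\to0$ gives the upper bound in \eqref{eq:TM}. It also gives the upper bound in \eqref{eq:TE} when $R\le\sqrt{\zeta/p}$.

\subsection{The Optimal Error-Driven Rule}
Let $r_c=\max\{\sqrt{\zeta/p},K\zeta\}$, $N=\lceil p/\zeta\rceil$ and $N'=\lceil N\sqrt L\rceil$. Fix $s>0$ with $\mu_0=E[\cos(sn_t)]\ge1/2$. The filter repeats the following frame.
\begin{enumerate}
\item Freeze the weights for $N$ samples. Raise an alarm if the average of $\cos(se_t)$ over these samples is below $\mu_0-Lr_c$.
\item Run \eqref{eq:opt} for $N'$ samples. If there was an alarm, use $\zeta'=L^2\zeta$ in place of $\zeta$, so that \eqref{eq:V} holds with the rate $\lambda'=L^2\lambda$.
\end{enumerate}

Consider a frame with no system change that starts from the squared error $r$. While the weights are frozen, $E[\cos(se_t)]=\mu_0e^{-s^2r/2}$. Since $Nr_c^2\ge1$, Hoeffding's inequality shows that an alarm has negligible probability if $r\le r_c$, and that its absence has negligible probability if $r\ge L^2r_c$.

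Put $y_j=\zeta_1+(1-\lambda)^j(V(r)-\zeta_1)$. Without an alarm, $E[V]\le y_j$ after $j\le N'$ adaptation steps. The same holds with an alarm if $r\ge r_c$. Indeed, in that case $y_j\ge e^{-C\sqrt L}K\zeta\ge2\zeta'$. Hence $(1-\lambda')y_j+\lambda'\zeta'\le(1-\lambda)y_j\le y_{j+1}$, and induction applies. In either mode $E[V]\le V(r)+\zeta'$. Therefore, for every $r$,
\begin{equation}\label{eq:frame1}
E[V]\le y_j+\zeta^\infty\quad\text{after $j$ adaptation steps.}
\end{equation}
Since $(1-\lambda')^{N'}$ is negligible, we also have
\begin{equation}\label{eq:frame2}
E[V]\le CL^2r_c+\zeta^\infty V(r)\quad\text{at the end of the frame.}
\end{equation}

Iterating \eqref{eq:frame1} gives (a). At the end of the frame that contains a late change, $E[V]\le C(R+\zeta')$. By \eqref{eq:frame2}, one frame later $E[V]\le CL^2r_c$. Then \eqref{eq:frame1} gives (b) with
\[
T=\big(1+O(L^{-1/2})\big)\lambda^{-1}\ln(CL^2r_c/\zeta)+O(N').
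\]
This completes the upper bound in \eqref{eq:TE}.

\section{Performance Analysis}
We now prove the lower bounds. In each proof the filter starts from zero error. We take $\tau$ so large that, with no change, $E[r_t]\le(1+1/L)\zeta$ for all $t\ge\tau$, and we relabel $\tau$ as time $0$. We then exhibit a change for which $E[r_T]>3\zeta$. Since $\tau$ is arbitrarily large, this contradicts (b). A filter that meets a specification also meets it for every larger $T$.

\subsection{Preliminary Lemmas}
Let $P_{\vv}$ be the law of $(\vx,e)$ when $e=e_a+n$ and $e_a=\vx^T\vv$. Write $E_{\vv}$ for its expectation and $r=\|\vv\|^2$. The density of $P_{\vv}$ with respect to $P_{\mathbf0}$ is $\ell_{\vv}=f(e-e_a)/f(e)$.

\begin{lemma}\label{lem:one}
There is $r_\circ=r_\circ(f)>0$ such that the following hold.
\begin{itemize}
\item[(i)] $|\ln\ell_{\vv}-\psi(e)e_a|\le\Lambda e_a^2/2$ and $\mathrm{KL}(P_{\vv}\|P_{\vv'})\le\Lambda\|\vv-\vv'\|^2/2$.
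\item[(ii)] If $r\le r_\circ$, then $E_{\mathbf0}[(\ell_{\vv}-1-\psi(e)e_a)^2]\le Cr^2$ and $E_{\mathbf0}[(\ell_{\vv}-1)^2]\le\FI r(1+C\sqrt r)$.
\item[(iii)] If $r\le1/K$, then $|\psi(e)|\le L$, $\|\vx\|\le L\sqrt p$ and $\ell_{\vv}=1+o(1)$ outside an event that is negligible under both $P_{\mathbf0}$ and $P_{\vv}$.
\end{itemize}
\end{lemma}
\begin{proof}
Taylor's formula gives $|\ln f(e+s)-\ln f(e)+s\psi(e)|\le\Lambda s^2/2$. Since $\int f(e+s)\,de=1$, it follows that $E[e^{-s\psi(n)}]\le e^{\Lambda s^2/2}$. So $\psi(n)$ is centered and sub-Gaussian, and (i) follows.

With $X=|\psi(e)e_a|+\Lambda e_a^2/2$ we have $|\ell_{\vv}-1-\psi(e)e_a|\le\Lambda e_a^2/2+X^2e^X$. Under $P_{\mathbf0}$, the variables $\psi(e)$ and $e_a/\sqrt r$ are independent and sub-Gaussian, and $E_{\mathbf0}[\psi^2(e)e_a^2]=\FI r$. This gives (ii).

Part (iii) follows from (i), the bound $|\psi(e)|\le|\psi(n)|+\Lambda|e_a|$, and Gaussian tail bounds, which give $|e_a|\le L\sqrt r$ outside a negligible event.
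\end{proof}

The next lemma is a simple form of the Hellinger process bound \cite{jacod}.

\begin{lemma}\label{lem:hell}
Let $P$ and $Q$ be laws of a finite random sequence with the same initial law and with one-step conditional laws $P_t$ and $Q_t$. Put $H_t^2=1-\int\sqrt{dP_t\,dQ_t}$, which is a function of the past. If $\sum_tH_t^2\le\Gamma$ on an event $\mathcal A$, then $|P(\mathcal A)-Q(\mathcal A)|\le\sqrt{2\Gamma}$.
\end{lemma}
\begin{proof}
Modify $Q$ so that it uses $P_t$ from the first $t$ with $\sum_{s\le t}H_s^2>\Gamma$ onward. This does not change $Q(\mathcal A)$, and the sum is now at most $\Gamma$ on every path. Integrating backward in time, $\int\sqrt{dP\,dQ}\ge\inf\prod_t(1-H_t^2)\ge1-\Gamma$. So the total variation distance is at most $\sqrt{2\Gamma}$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\vu$ be uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. Its squared distance to a fixed line through the origin is at most $y$ with probability at most $y^{(p-1)/2}$. Consequently, every filter in $\mathsf E$ satisfies $P(r_{t+1}\le yr_t\mid\text{past})\le y^{(p-1)/2}$ when $r_t>0$.
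\end{lemma}
\begin{proof}
The squared distance has density proportional to $s^{(p-3)/2}(1-s)^{-1/2}$ on $(0,1)$. For $y\le1$, substitute $s=ys'$ and use $(1-ys')^{-1/2}\le(1-s')^{-1/2}$. For the second claim, $r_{t+1}$ is at least the squared distance from $\vv_t$ to the line spanned by $\vx_t$.
\end{proof}

For a filter in $\mathsf E$ we write
\[
\nu_t=\|\vx_t\|,\quad\vu_t=\vx_t/\nu_t,\quad b_t=\gamma_t\nu_t,\quad z_t=\psi(e_t)\nu_t/p .
\]
Then $\vv_{t+1}=\vv_t-b_t\vu_t$ and $\psi(e)e_a=pz\,\vu^T\vv$. Under $P_{\mathbf0}$, the direction $\vu$ is uniform and independent of $(e,\nu)$. Also $E_{\mathbf0}[z^2]=\FI/p$ and $E_{\mathbf0}[z^4]\le C/p^2$.

\subsection{Memoryless Filters}
Here $b$ is a fixed function of $(e,\nu)$. The usual energy relation for $E[r_t]$ can be dominated by rare large errors, so we use a bounded energy. Let $S=\zeta^{3/4}$, $\phi(r)=S(1-e^{-r/S})$ and $\beta=E_{\mathbf0}[\phi(b^2)]$.

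\begin{lemma}\label{lem:beta}
Requirement (a) implies $\beta\le(4+o(1))\FI\zeta^2/p$.
\end{lemma}
\begin{proof}
With $y=\vu^T\vv$ we have $\phi(\|\vv-b\vu\|^2)-\phi(r)=X_1-X_2$, where
\[
X_1=Se^{-r/S}\big(1-e^{-b^2/S}\cosh(2by/S)\big),\qquad X_2=Se^{-(r+b^2)/S}\sinh(2by/S).
\]
The Cauchy--Schwarz inequality applied to the power series gives
\[
\sinh^2(2by)\le\sinh(2b^2)\sinh(2y^2),\qquad\cosh(2by)-1\le2\sinh(b^2)\sinh(y^2).
\]
We rescale by $S$ and use $y^2\le r$ and $1-e^{-js}\le j(1-e^{-s})$ for $j\ge1$. This yields
\[
|X_1-\phi(b^2)|\le3\phi(b^2)\min\{r/S,1\},\qquad X_2^2\le4y^2\phi(b^2).
\]

Let $r\le1/K$. By Lemma \ref{lem:one}(iii),
\[
E_{\vv}[X_1]\ge(1-o(1))\beta-4\beta r/S-\zeta^\infty .
\]
Since $X_2$ is odd in $\vu$, Lemma \ref{lem:one}(ii) gives
\[
E_{\vv}[X_2]=E_{\mathbf0}[X_2(\ell_{\vv}-1)]\le(2+o(1))\,r\sqrt{\FI\beta/p}.
\]

If $r>1/K$, Lemma \ref{lem:cap} shows that the expected increment of $\phi$ is at least $-S(L^2SK)^{(p-1)/2}-\zeta^\infty$. This case has probability at most $2K\zeta$. The resulting loss is $\zeta^{17/8-o(1)}$ for $p=2$, and it is $o(\zeta^2/p)$ uniformly in $p\ge2$.

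Since $\phi$ is bounded, $E[\phi(r_{t+1})-\phi(r_t)]\le\zeta^3/p$ for some $t\ge0$. At that time the estimates above give
\[
(1-o(1))\beta\le(2+o(1))\,\zeta\sqrt{\FI\beta/p}+o(\zeta^2/p),
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:TM}]
Let $\bar b=b\,\mathbf 1\{b^2\le\zeta^{0.9}\}$ and $\kappa=E_{\mathbf0}[\bar bz]$. Then $E_{\mathbf0}[\bar b^2]\le(1+o(1))\beta$, so $|\kappa|\le(2+o(1))\FI\zeta/p$. For $r\le1/K$, Lemmas \ref{lem:one} and \ref{lem:beta} give
\begin{equation}\label{eq:trunc}
P_{\vv}(b\ne\bar b)\le\frac{C\zeta^{1.1}}p,\qquad E_{\vv}[\bar b^2]\le\frac{C\zeta^2}p,\qquad\|E_{\vv}[\bar b\vu]-\kappa\vv\|\le\frac{C\zeta r}p .
\end{equation}
For the last bound, the difference equals $E_{\mathbf0}[\bar b\vu(\ell_{\vv}-1-\psi(e)e_a)]$. We take its inner product with a unit vector and apply Cauchy--Schwarz.

Suppose that $T\le\frac p{4\FI\zeta}[\ln(\min\{R,1\}/\zeta)-4\eps L]$. With $m=1-\kappa$ we then have $m^{\pm2T}\le\min\{R,1\}\zeta^{3\eps-1}$. Choose $\|\vth\|^2=\zeta^{1-\eps}\max\{1,m^{-2T}\}$. Then
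\[
m^{2t}\|\vth\|^2\le\min\{R,1\}\zeta^{2\eps}\quad(0\le t\le T),\qquad m^{2T}\|\vth\|^2\ge\zeta^{1-\eps}.
\]

After the change, run the filter with $\bar b$ in place of $b$. Put $\vy_t=m^{-t}\vv_t$, and stop when $\|\vy_t-\vth\|>\|\vth\|/2$. By Markov's inequality, $\|\vy_0-\vth\|\le\|\vth\|/8$ with probability $1-o(1)$. Before stopping, $r_t\le3\zeta^{2\eps}$. By \eqref{eq:trunc}, the total drift of $\vy_t$ up to time $T$ is at most $CL\zeta^\eps\|\vth\|$. The total variance of its martingale part is at most $CL\zeta^\eps\|\vth\|^2$.

By Doob's inequality, with probability $1-o(1)$ the process is not stopped by time $T$. The truncation changes some step before stopping with probability at most $CT\zeta^{1.1}/p=o(1)$. Hence $E[r_T]\ge\zeta^{1-\eps}/5>3\zeta$.
\end{proof}

\noindent{\bf Remark 4.1:} A memoryless filter has no clock. The same proof therefore bounds its initial convergence time from the error $\vth$, which is the quantity compared in \cite{sayin}.

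\subsection{Error-Driven Filters}
Let $r_*=\min\{R,\sqrt{\zeta/p}\}$ and $D=\ln(r_*/\zeta)\le L/2$. We may assume that $D\ge11\eps L$, and we rule out $T=\lfloor\frac p{4\FI\zeta}(D-10\eps L)\rfloor$. Note that $p\zeta\le e^{-2D}$. Define
\[
B=(1+2\eps)\zeta T,\qquad\delta_1=\frac1{pK^2},\qquad\delta_0=\frac1{pK^3},\qquad X=\sum_{t<T}r_t .
\]
Then $cpL\le\FI B\le pD/4$. Let $P$ be the law of the filter with no change, so that $E_P[X]\le(1+1/L)\zeta T$.

A filter with memory can restart itself, or can amplify its error on purpose in order to detect it. The next lemma, proved in Appendix B, shows that large excursions of this kind are expensive.

\begin{lemma}\label{lem:burst}
$P(\max_{t\le T}r_t>\delta_0,\ X\le B)=o(1)$.
\end{lemma}

\smallskip\noindent{\it Step 1: An exactly linear reference model.}
We define a law $Q$ that agrees with $P$ up to time $0$. For $t\ge0$, the pairs $(e_t,\nu_t)$ are i.i.d.\ with their $P_{\mathbf0}$ law, and the filter computes $b_t$ from them as usual. If $p|z_t|\|\vv_t\|\le1/L$, we draw $\vu_t$ with density $1+pz_t\vu^T\vv_t$ relative to the uniform law. Otherwise $\vu_t$ is $z_t\vv_t$ plus a uniform unit vector. In both cases $\vv_{t+1}=\vv_t-b_t\vu_t$.

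When $r_t\le1/(pK)$, the second case is negligible under both laws. Lemma \ref{lem:one}(ii) then gives $H_t^2\le Cr_t^2+\zeta^\infty$. By Lemma \ref{lem:hell},
\begin{equation}\label{eq:PQ}
|P(\mathcal A)-Q(\mathcal A)|\le CK^{-1/2}\quad\text{if}\quad\max_{t<T}r_t\le\frac1{pK}\ \text{ and }\ \sum_{t<T}r_t^2\le\frac1K\ \text{ on }\mathcal A .
\end{equation}
The same holds for stopped paths. It also holds for the laws $P^\theta$ and $Q^\theta$ obtained by adding $\vth$ to $\vv_0$.

Let $\Y$ consist of the seed and all pairs $(e_s,\nu_s)$ with $s<T$, including those before time $0$. The numbers
\[
a_t=b_tz_t,\qquad m_t=\prod_{j<t}(1-a_j),\qquad s_0=0,\qquad s_{t+1}=(1-a_t)^2s_t+b_t^2
\]
are functions of $\Y$. Under $Q$ and given $(\Y,\vv_0)$, the vectors $\boldsymbol\xi_t=z_t\vv_t-\vu_t$ are martingale differences. They have norm at most $2$ and conditional second moment in $[1-L^{-2},1]$. Moreover,
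\[
\vv_{t+1}=(1-a_t)\vv_t+b_t\boldsymbol\xi_t .
\]
Thus $\vv_t=m_t\vv_0+\veta_t$, where, conditionally on $(\Y,\vv_0)$,
\begin{equation}\label{eq:eta}
E_Q[\veta_t]=\mathbf0,\qquad E_Q[\|\veta_t\|^2]\ge(1-L^{-2})s_t,\qquad Q(\|\veta_t\|^2>ys_t)\le2e^{-y/8}.
\end{equation}
The last bound is the inequality of Pinelis \cite{pinelis}: a martingale in a Hilbert space that starts at zero, with increments bounded by constants $c_j$, exceeds $y$ in norm with probability at most $2\exp(-y^2/(2\sum c_j^2))$. By \eqref{eq:eta}, the conditional $L^2$ norm of $r_t$ is at most $C$ times its conditional mean.

\smallskip\noindent{\it Step 2: Localization.}
Put $\rho_t=s_t+\eps\zeta$. Let $\sigma$ be the first $t\le T$ at which $\rho_t>\delta_1$ or $\sum_{j<t}\rho_j\ge B$, and let $\sigma=T$ if there is no such $t$. Then $\sum_{t<\sigma}\rho_t\le B+\delta_1$. Call $\Y$ \emph{regular} if
\begin{equation}\label{eq:reg}
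\max_{t<T}|z_t|\le\frac{L^2}{\sqrt p},\qquad\sum_{t<T}z_t^2\le\frac{L^2}\zeta,\qquad\sum_{t<\sigma}z_t^2\rho_t\le(1+\eps)\frac{\FI B}p .
\end{equation}
This has $Q$-probability $1-o(1)$. The first two bounds follow from Lemma \ref{lem:one}(iii) and Markov's inequality. For the third, the martingale $\sum_{t<\sigma}(z_t^2-\FI/p)\rho_t$ has variance at most $C\delta_1B/p^2$.

We have $m_t-1=-\sum_{j<t}z_jb_j\prod_{j<i<t}(1-a_i)$, so $(m_t-1)^2\le s_t\sum_jz_j^2$. For regular $\Y$ this gives $m_t^2\le2L^2\rho_t/\zeta$. If also $\|\vv_0\|^2\le\zeta L$, which fails with probability at most $2/L$, then by \eqref{eq:eta}
\begin{equation}\label{eq:size}
\|m_t\vv_0+\veta_t\|^2\le6L^3\rho_t\qquad(t\le T)
\end{equation}
outside a negligible event. Since $\sum_{t<\sigma}\rho_t^2\le CL/K^2$, the conditions of \eqref{eq:PQ} hold before $\sigma$ with $Q$-probability $1-o(1)$. Hence \emph{the laws under $P$ and $Q$ of the path stopped at $\sigma$ differ by $o(1)$ in total variation.}

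\smallskip\noindent{\it Step 3: The steady-state constraint.}
Consider the events
\[
\mathcal H=\{\rho_\sigma>\delta_1\},\qquad\mathcal F=\Big\{\rho_\sigma\le\delta_1,\ \sum_{t<\sigma}\rho_t\ge B\Big\},\qquad\mathcal G=(\mathcal H\cup\mathcal F)^c .
\]
On $\mathcal F$, the sum $X_\sigma=\sum_{t<\sigma}r_t$ has conditional $Q$-mean $M\ge M_0=(1-L^{-2})(1+\eps)\zeta T$. Its conditional second moment is at most $CM^2$. Using $X_\sigma\ge X_\sigma M_0/M$, we see that $\min\{X_\sigma,yM_0\}$ has conditional mean at least $(1-C/y)M_0$. We transfer this bounded variable to $P$ by Step 2 and let $y\to\infty$ slowly. This gives
\[
E_P[X;\mathcal F]\ge(1+\eps)\zeta T\,\big(Q(\mathcal F)-o(1)\big).
\]
For $\mathcal H$ we use the following lemma, which is proved in Appendix C.

\begin{lemma}\label{lem:anti}
$Q(\mathcal H,\ \max_{t\le\sigma}r_t\le\delta_0)=o(1)$.
\end{lemma}

Lemmas \ref{lem:burst} and \ref{lem:anti} and Step 2 give $E_P[X;\mathcal H]\ge B(Q(\mathcal H)-o(1))$. Adding the two bounds,
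\[
1+1/L\ge(1+\eps)\big(1-Q(\mathcal G)-o(1)\big),
\]
so $Q(\mathcal G)\ge\eps/2$.

On $\mathcal G$ we have $\sigma=T$. The Paley--Zygmund inequality gives $Q(r_T\ge s_T/4\mid\Y)\ge c$. Therefore
\[
c\,Q(\mathcal G,\ s_T>4\zeta L)\le Q(\mathcal G,\ r_T>\zeta L)\le P(r_T>\zeta L)+o(1)=o(1).
\]
Let $\mathcal G'$ be the part of $\mathcal G$ on which $\Y$ is regular, $s_T\le4\zeta L$ and $\|\vv_0\|^2\le\zeta L$. We have shown that $Q(\mathcal G')\ge\eps/4$.

\smallskip\noindent{\it Step 4: A pathwise bound on the contraction.}
On $\mathcal G'$, fix $t<T$ and put $q=|b_t|/\sqrt{\rho_t}$ and $\kappa=|z_t|\sqrt{\rho_t}$. Since $\rho_t\le\delta_1$ and $b_t^2\le s_{t+1}\le\delta_1$, both $\kappa$ and $|a_t|=q\kappa$ are $o(1)$. Let $y=2q\kappa-4(1+\eps)\kappa^2$. The recursion for $s_t$ gives
\[
\frac{\rho_{t+1}}{\rho_t}\ge1+q^2-2q\kappa=1+y+\big[(q-2\kappa)^2+4\eps\kappa^2\big].
\]
The bracket is at least $c(q^2+\kappa^2)$, whereas $y^2\le C\kappa^2(q^2+\kappa^2)$. So the right side is at least $1+y+y^2\ge e^y$. That is,
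\begin{equation}\label{eq:key}
2|a_t|\le\ln\frac{\rho_{t+1}}{\rho_t}+4(1+\eps)z_t^2\rho_t .
\end{equation}
This inequality is the source of the constant $4$ in \eqref{eq:TE}. Summing it and using \eqref{eq:reg},
\[
2\sum_{t<T}|a_t|\le\ln(5L/\eps)+(1+\eps)^2(1+2\eps)(D-10\eps L)\le D-7\eps L .
\]
Since $a_t=o(1)$, it follows that
\begin{equation}\label{eq:ratio}
(m_t/m_{t'})^2\le r_*\zeta^{6\eps-1}\qquad(0\le t,t'\le T).
\end{equation}

\smallskip\noindent{\it Step 5: A change that the filter neither detects nor removes.}
On $\mathcal G'$, the number $Y=\zeta^{1-\eps}\max\{1,m_T^{-2}\}$ lies in $[\zeta^{1-\eps},r_*\zeta^{5\eps}]$. By the pigeonhole principle, there is a deterministic $\vth$ such that
\[
\mathcal G''=\mathcal G'\cap\{Y\le\|\vth\|^2\le3Y\}
\]
has probability at least $\eps/(4L)$. In particular $\|\vth\|^2\le R$.

The event $\mathcal G''$ depends only on $\Y$ and on the error $\vv_0$ before the change. These have the same joint law under $Q^\theta$ and $Q$. Under $Q^\theta$ the error at time $t$ is $m_t\vth+m_t\vv_0+\veta_t$, and \eqref{eq:eta} and \eqref{eq:size} still hold. On $\mathcal G''$, \eqref{eq:ratio} gives
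\[
m_t^2\|\vth\|^2\le3r_*\zeta^{5\eps}\quad(t\le T),\qquad m_T^2\|\vth\|^2\ge\zeta^{1-\eps}.
\]
We have $r_*\le1/p$, $Tr_*^2\le CL$ and $\rho_T\le5\zeta L$. So on $\mathcal G''$, outside a negligible event, the conditions of \eqref{eq:PQ} hold and $r_T\ge\zeta^{1-\eps}/2$. Hence
\[
P^\theta\big(r_T\ge\zeta^{1-\eps}/2\big)\ge\frac\eps{4L}-CK^{-1/2}\ge\frac\eps{5L}.
\]
Thus $E[r_T]>3\zeta$ after the change. This completes the proof of Theorem \ref{th:main}.\hfill$\square$

\subsection{Sign-Blind Filters}
In this subsection $p$ is fixed, and constants may depend on it. Write $\vx_t=\chi_t\bar\vx_t$, where $\chi_t=\pm1$ is the sign of the first coordinate of $\vx_t$. Let $\Y_t$ consist of the seed and $(e_s,\bar\vx_s)_{s<t}$. Then
\[
\vv_{t+1}=\vv_t-\chi_t\vg_t,
\]
where $\vg_t=\boldsymbol\Gamma_t\bar\vx_t$ is a function of $\Y_{t+1}$. Such a filter can cancel an earlier step exactly, so Lemma \ref{lem:cap} no longer applies. We replace the energy by an entropy. Put $\omega_t=1+|\psi(e_t)|\|\vx_t\|$.

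\begin{lemma}\label{lem:ent}
With no change, $\sum_{t<T}E[\min\{\omega_t\|\vg_t\|,1\}]\le C(1+\zeta T)$.
\end{lemma}
\begin{proof}
Let $\vy_t=\vv_t+\sqrt\zeta\,\mathbf n$, where $\mathbf n$ is one standard Gaussian vector independent of everything else. Let $h_t$ be the differential entropy of $\vy_t$ given $\Y_t$. It is at least the entropy of $\sqrt\zeta\,\mathbf n$. Since $E[\|\vy_t\|^2]\le(p+2)\zeta$, it exceeds that value by at most $1$.

Given $(\Y_{t+1},\chi_t)$, the vector $\vy_{t+1}$ is a translate of $\vy_t$. Writing $\mathrm{MI}$ for mutual information, we get
\[
h_{t+1}-h_t=\mathrm{MI}(\vy_{t+1};\chi_t\mid\Y_{t+1})-\mathrm{MI}(\vy_t;\vx_t,e_t\mid\Y_t).
\]
The subtracted term is at most $E[\mathrm{KL}(P_{\vv_t}\|P_{\mathbf0})]\le\Lambda\zeta$. Under $P_{\mathbf0}$ the sign is uniform and independent of $(e,\bar\vx)$. So the same bound shows that the entropy of $\chi_t$ given $\Y_{t+1}$ is at least $\ln2-\Lambda\zeta$. The variational formula for relative entropy and $\ln\cosh F\le F^2/2$ now give
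\begin{equation}\label{eq:DV}
h_{t+1}-h_t\ge E[\chi_tF-F^2/2]-2\Lambda\zeta
\end{equation}
for every bounded function $F$ of $(\vy_{t+1},\Y_{t+1})$.

Let $\mathbf k=\omega_t\vg_t/(\|\vg_t\|(1+\omega_t\|\vg_t\|))$, with $\mathbf k=\mathbf0$ if $\vg_t=\mathbf0$. Put $a=\mathbf k^T\vg_t$ and $\varphi=\mathbf k^T\vy_t$. Then $\frac12\min\{\omega_t\|\vg_t\|,1\}\le a<1$ and $|\varphi|\le\omega_t\|\vy_t\|$. For $F=-\frac14\sin(\mathbf k^T\vy_{t+1})$ we have $\chi_tF=\frac14\sin(a-\chi_t\varphi)$. Using $\sin a\ge5a/6$, we obtain
\[
\chi_tF-F^2/2\ge a/8-\min\{\varphi^2,1\}-\tfrac14\chi_t\cos a\sin\varphi .
\]

Condition on $\mathbf n$ and the whole past. If $r_t\le r_\circ$, then $\varphi^2$ has mean at most $C\|\vy_t\|^2$. The last term has mean zero under $P_{\mathbf0}$. By Lemma \ref{lem:one}(ii), its mean under $P_{\vv_t}$ is at most $C\|\vy_t\|\sqrt{r_t}$ in absolute value. If $r_t>r_\circ$, both subtracted terms are at most $1\le r_t/r_\circ$. So \eqref{eq:DV} yields $h_{t+1}-h_t\ge E[a]/8-C\zeta$. Summing over $t$ proves the lemma.
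\end{proof}

\begin{proof}[Proof of Theorem \ref{th:blind}]
Let $T=\lfloor c_1L/\zeta\rfloor$ with $c_1$ small, and let $\|\vth\|=\zeta^{1/3}$. From the run with no change we build a second run by reversing a few regressor signs.

Set $\vD_0=\vth$. At time $t$, put $\chi_t'=-\chi_t$ with probability
\[
\pi_t(\vx_t,e_t)=\min\{1,(-\psi(e_t)\vx_t^T\vD_t)_+\}\,\mathbf1\{\|\vg_t\|\le\|\vD_t\|/4\},
\]
and put $\chi_t'=\chi_t$ otherwise. Let $\vx_t'=\chi_t'\bar\vx_t$, $\vD_{t+1}=\vD_t+(\chi_t-\chi_t')\vg_t$ and $\vv_t'=\vv_t+\vD_t$. Then $\vv_{t+1}'=\vv_t'-\chi_t'\vg_t$. Since the gain is sign-blind, this is the recursion of the same filter fed with $(\vx_t',e_t)$.

A reversal changes $\ln\|\vD_t\|$ by at most $4\|\vg_t\|/\|\vD_t\|$. The expected absolute change at time $t$ is thus at most $4E[\min\{\omega_t\|\vg_t\|,1\}]$. By Lemma \ref{lem:ent} and Markov's inequality, if $c_1$ is small then
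\begin{equation}\label{eq:band}
\zeta^{0.4}\le\|\vD_t\|\le\zeta^{0.3}\quad(t\le T)
\end{equation}
with probability at least $3/4$.

Next we bound the squared Hellinger distance $H_t^2$ between $P_{\vv_t'}$ and the law of $(\vx_t',e_t)$ given the past of both runs. We assume $\|\vD_t\|\le\zeta^{0.3}$ and drop the index $t$. If $r>1/K$, the total variation distance and Lemma \ref{lem:one}(i) give $H^2\le C(1+\sqrt r)\|\vD\|\le CKr\|\vD\|$.

If $r\le1/K$, we work on the set where $|\psi(e)|\le L$ and $\|\vx\|\le L\sqrt p$. Its complement is negligible under both laws. On this set, the density of $(\vx',e)$ relative to $P_{\mathbf0}$ is
\begin{align*}
&\ell_{\vv}(\vx,e)(1-\pi(\vx,e))+\ell_{\vv}(-\vx,e)\pi(-\vx,e)\\
&\qquad=\ell_{\vv}(\vx,e)+\psi(e)\vx^T\vD\,\mathbf1\{\|\vg\|\le\|\vD\|/4\}+O(L^4\sqrt r\,\|\vD\|).
\end{align*}
On the other hand, Taylor's formula gives
\[
\ell_{\vv+\vD}=\ell_{\vv}+\psi(e)\vx^T\vD+O\big(L^4\|\vD\|(\sqrt r+\|\vD\|)\big).
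\]
All these densities are $1+o(1)$. Hence
\[
H^2\le CL^8\|\vD\|^2\big[r+\|\vD\|^2+P_{\vv}(\|\vg\|>\|\vD\|/4)\big]+\zeta^\infty .
\]
By Markov's inequality, in both cases
\[
H_t^2\le K^2\Big[\zeta^{0.3}\big(r_t+E[\min\{\|\vg_t\|,1\}\mid\text{past}]\big)+\zeta^{1.2}\Big].
\]
By Lemma \ref{lem:ent}, the sum of the right side over $t<T$ has mean at most $\zeta^{0.15}$.

Let $\mathcal A$ be the event that \eqref{eq:band} holds, $\sum_tH_t^2\le\zeta^{0.1}$ and $r_T\le\zeta L$. It has probability at least $3/4-o(1)$. Define another law by drawing $(\vx_t',e_t)$ from $P_{\vv_t'}$ at each step, and then drawing $\chi_t$ from its conditional law in the construction above. The one-step squared Hellinger distances between the two laws are the $H_t^2$. By Lemma \ref{lem:hell}, $\mathcal A$ has probability at least $1/2$ under the new law.

Under the new law, $\vv_t'$ is exactly the error of the filter after the change $\vth$. On $\mathcal A$ we have $\|\vv_T'\|\ge\zeta^{0.4}/2$. Its mean square is therefore at least $\zeta^{0.8}/8>3\zeta$.
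\end{proof}

\section{Comparison with the Conventional Algorithms}
For LMS with step size $\mu$ and centered noise, the recursion
\[
E[r_{t+1}]=\big(1-2\mu+(p+2)\mu^2\big)E[r_t]+\mu^2p\sigma_n^2
\]
is exact. Optimizing $\mu$ subject to (a) gives
\[
T_{\mathrm{LMS}}=\frac{p\sigma_n^2}{4\zeta}\left[\ln\frac R\zeta+O(1)\right].
\]
By \eqref{eq:TM}, a cost function can improve on LMS at leading order in exactly two ways. It can replace $\sigma_n^2$ by $1/\FI$, which is a large gain in impulsive noise and no gain in Gaussian noise. It can also skip the part of the learning curve that lies far above the noise level. The update \eqref{eq:opt} obtains both gains in full.

Table \ref{tab} evaluates the limits in Gaussian noise. The advantage of error-driven rules grows with the filter length. Their recovery time becomes $o(pL/\zeta)$ once $p$ is of order $1/\zeta$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
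\caption{Limit of $4\zeta T/(p\sigma_n^2L)$ in Gaussian noise, for $p=\zeta^{-a+o(1)}$ and $R=\zeta^{-b+o(1)}$ with $a,b\ge0$.}
\label{tab}
\begin{tabular}{l|c|c}
\hline
Filter & General & Fixed $p$ and $R$\\
\hline
LMS & $1+b$ & $1$\\
Best cost function & $1$ & $1$\\
Best error-driven rule & $(1-a)_+/2$ & $1/2$\\
Sliding-window least squares & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Remark 5.1:} The approximate analysis in \cite{sayin} indicates why the second term of \eqref{eq:opt} is needed. For Gaussian noise, small $\mu$ and small $\alpha\sigma_n^2$, it gives LMLS the steady-state error $\frac52\mu\alpha p\sigma_n^4$ and the local rate $6\mu\alpha\sigma_n^2$. This rate is $3/5$ of the limit $4\zeta/(p\sigma_n^2)$. So LMLS is fast above the noise level and pays for it below. This remark is not used in the proofs.

\section{Concluding Remarks}
We have determined the best trade-off between recovery time and steady-state error over all cost functions and over all error-driven gains. The logarithmic cost, combined with the noise score, attains the first limit. Switching between two such costs attains the second. For a fixed filter length, no sign-blind filter avoids the factor $\ln(1/\zeta)$. To remove it, a filter must go beyond errors and regressor outer products, for example by combining gradients from different times.

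The results are asymptotic in $\zeta$ and assume independent Gaussian regressors. The optimal filters use the noise density, and their constants were not tuned for practice. The sharp constant for sign-blind filters and the case of tapped delay line regressors remain open.

\appendices
\section{Proof of Lemma \ref{lem:drift}}
The constants $C_f$ and $c_f$ depend only on $f$. Write $e=\sqrt rZ+n$ with $Z$ standard Gaussian, $h(e)=\alpha e^3/(1+\alpha e^2)$, and $\omega=\min\{\alpha(1+r),1\}$. By Gaussian integration by parts, the drift $d(r)=E[r_{t+1}-r_t\mid r_t=r]$ is
\[
d(r)=-2rE[g_\zeta'(e)]+E[(Z^2+p-1)g_\zeta^2(e)].
\]

We have $h'(e)\ge\frac12\min\{\alpha e^2,1\}$, and the density of $e$ is at most $C_f/\sqrt{1+r}$. So $E[h'(e)]\ge c_f\omega$. Since $|h(e)|\le\min\{\alpha|e|^3,|e|\}$, we also have $E[(Z^2+p-1)h^2(e)]\le C_f^2p(1+r)\omega^2$.

Put $j(r)=E[\psi'(e)]$. As $r\to0$, the law of $e$ tends to that of $n$ in total variation, so $j(r)\to E[\psi'(n)]=\FI$. Moreover,
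\[
rj(r)=\int\psi(y)\,E[\sqrt rZf(y-\sqrt rZ)]\,dy\ge0,
\]
because by Assumption 3 both factors of the integrand have the sign of $y$. Minkowski's inequality now gives
\[
p\,d(r)\le-2k\zeta rj(r)-2c_0c_fr\omega+\Big(k\zeta(\sqrt\FI+C_f\sqrt r)+c_0C_f\omega\sqrt{1+r}\Big)^2 .
\]
Choose $c_0=c_f/(8C_f^2)$. Choose $r_1\le\eps^2$ such that $j\ge(1-\eps)\FI$ on $[0,r_1]$, and put $\lambda_0=2k(1-\eps)\FI\zeta/p$. For small $\eps$, and then small $\zeta$,
\begin{align}
d(r)&\le-\lambda_0\big(r-(1-\sqrt\eps/2)\zeta\big)&&(r\le r_1),\label{eq:d1}\\
d(r)&\le-c_0c_f\,r\omega/p&&(r\ge r_1/4).\label{eq:d2}
\end{align}
Indeed, for $r\le r_1$ the square is at most $\zeta^2(k^2\FI+O(\eps))$. For $r_1/4\le r\le1$ it is $O(\zeta^2)=o(r\omega)$. For $r\ge1$ it is at most $(c_0c_f/2+o(1))r\omega$. The bounds \eqref{eq:d1} and \eqref{eq:d2} imply \eqref{eq:big}.

Let $M=\max\{2,4\FI/(c_0c_f\eps)\}$. Define $W(r)=C_W(r-r_1/2)_+^{2M}$ on $[0,M]$, with $C_W$ chosen so that $W(r_1)=r_1$. Continue $W$ along its tangent beyond $M$, and put $V(r)=r+W(r)$. By convexity, $rV'\ge V$ everywhere. On $[r_1,M]$ we have $rV'\ge2MW\ge MV$.

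We use \eqref{eq:d1} on $[r_1/4,r_1]$. We use \eqref{eq:d2} on $[r_1,M]$, where $\omega\ge\eps\zeta$, and on $[M,\infty)$, where $\omega\ge M\eps\zeta$. This gives
\[
V'(r)d(r)\le-(1-o(1))\lambda_0V(r)\qquad(r\ge r_1/4).
\]

It remains to bound the remainder $\mathrm{Rem}=V(r+\Delta)-V(r)-V'(r)\Delta$, where $\Delta=r_{t+1}-r_t$. Since $\Delta=-2\sqrt rZg_\zeta+\|\vx\|^2g_\zeta^2$, its $L^4$ norm is at most $C(1+r)\omega/p$.

For $r\ge r_1/4$ we have $\mathrm{Rem}\le C\Delta^2/r^2$. If $r\le2M$, this holds because $V''$ is bounded. If $r>2M$, the remainder is bounded and vanishes unless $|\Delta|\ge r/2$. So $E[\mathrm{Rem}]\le C\omega^2/p^2$, which is $o(|d(r)|)$ by \eqref{eq:d2}.

For $r<r_1/4$ we have $\mathrm{Rem}=W(r+\Delta)\le C\Delta^4$, whose mean is $O(\zeta^4/p^4)$. In this range $V(r)=r$ and \eqref{eq:d1} applies. Since $\lambda/\lambda_0=(1-2\eps)/(1-\eps)$, inequality \eqref{eq:V} follows in both ranges.\hfill$\square$

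\section{Proof of Lemma \ref{lem:burst}}
Since $P(r_T>\zeta L)\le2/L$, we may add the condition $r_T\le\zeta L<\delta_0$. Let $\vartheta_j$ be one plus the $j$th time $t\ge0$ with $r_t>\delta_0$. On the event in question, the last such time before $T$ has an index $j\le B/\delta_0\le Cp^2LK^3$.

Fix $j$ and write $\vartheta=\vartheta_j$. By Lemma \ref{lem:cap},
\[
P(\vartheta\le T,\ r_\vartheta<\delta_0K^{-8})\le K^{-4(p-1)}.
\]
It remains to bound the probability of
\[
\mathcal A_j=\Big\{\vartheta\le T,\ \ r_\vartheta\ge\delta_0K^{-8},\ \ \max_{\vartheta\le t\le T}r_t\le\delta_0,\ \ X\le B,\ \ r_T\le\zeta L\Big\}.
\]

Let $P'$ be the law under which the pairs $(\vx_t,e_t)$ with $t\ge\vartheta$ are drawn from $P_{\mathbf0}$ and fed to the same filter. The filter was started from zero error. So a common rotation of all the regressors before $\vartheta$ rotates $\vv_\vartheta$, and leaves the errors, the regressor norms, the values $r_t$ for $t\le\vartheta$, and $\vartheta$ unchanged. Under $P'$, the direction of $\vv_\vartheta$ is therefore uniform given $r_\vartheta$ and $\vv_T-\vv_\vartheta$. By Lemma \ref{lem:cap},
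\[
P'(\mathcal A_j)\le(p\zeta LK^{11})^{(p-1)/2}\le e^{-(1-o(1))(p-1)D}.
\]

Let $Z$ be the product of the ratios $\ell_{\vv_t}$ from time $\vartheta$ on, stopped at $T$ or when $r_t>\delta_0$. On $\mathcal A_j$ it equals $dP/dP'$. The variable $Z^2/\prod_tE_{\mathbf0}[\ell_{\vv_t}^2]$ has $P'$-mean one. By Lemma \ref{lem:one}(ii),
\[
E_{P'}[Z^2;\mathcal A_j]\le e^{(1+o(1))\FI B}\le e^{(1+o(1))pD/4}.
\]
Since $p-1\ge p/2$, the Cauchy--Schwarz inequality gives $P(\mathcal A_j)\le e^{-pD/10}$. Summing over $j$, we obtain
\[
Cp^2LK^3\big(K^{-4(p-1)}+e^{-pD/10}\big)=o(1),
\]
uniformly in $p\ge2$.\hfill$\square$

\section{Proof of Lemma \ref{lem:anti}}
Condition on a regular $\Y$ in $\mathcal H$. While $r_t\le\delta_0$, the vector $\vu_t$ has norm one. If $b_t^2>4\delta_0$ for some $t<\sigma$, then $r_t$ or $r_{t+1}$ exceeds $\delta_0$, and there is nothing to prove. So assume that $b_t^2\le4\delta_0$ for all $t<\sigma$. Then $a_t=o(1)$.

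Let $t_0$ be the least time such that $s_t\ge10\delta_0$ for all $t\in[t_0,\sigma]$. We have $s_{t_0}\le15\delta_0$ and $s_\sigma\ge\delta_1/2$. Put $W=\sum_{t_0\le t<\sigma}b_t^2/s_t$. The recursion for $s_t$, the Cauchy--Schwarz inequality and \eqref{eq:reg} give
\[
\ln\frac K{30}\le\sum_{t_0\le t<\sigma}\Big(3|a_t|+\frac{b_t^2}{s_t}\Big)\le C\sqrt{WL}+W .
\]
Since $\ln K=L^{2/3}$, it follows that $W\ge cL^{1/3}$.

Put $U_t=r_t/s_t$. If $t_0\le t<\sigma$ and $r_t\le\delta_0$, then $U_t\le1/10$. Also $r_{t+1}\le9\delta_0$, so $U_{t+1}\le1$. The conditional drift satisfies
\[
E_Q[U_{t+1}-U_t\mid\Y,\text{past}]\ge\frac{b_t^2}{s_{t+1}}\big(1-L^{-2}-U_t\big)\ge\frac{b_t^2}{3s_t}.
\]
Stop at $\sigma$ or at the first $t\ge t_0$ with $r_t>\delta_0$. The total increase of $U_t$ is at most $1$. So optional stopping gives
\[
Q\Big(\max_{t\le\sigma}r_t\le\delta_0\ \Big|\ \Y\Big)\le3/W=o(1).
\]
Irregular $\Y$ have probability $o(1)$, and the lemma follows.\hfill$\square$

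\end{document}
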